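# Fitting without Learning: What K-FAC Learns in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent (NGD) is applied to deep networks through approximations of the Fisher information, above all K-FAC. In wide networks these approximations fit the training data as fast as exact NGD, because their updates are isotropic in function space. Whether they also learn what exact NGD learns has remained open. We show that K-FAC does not. Consider an infinitely wide deep network and $N\asymp d^\kappa$ inputs on the sphere in $\mathbb R^d$. Exact and layer-wise NGD learn every polynomial component of the target of degree below $\kappa$. Undamped K-FAC asymptotically fits the labels in one step and leaves the test predictions at their initial values. For damped K-FAC we find the exact exponents of the numbers of samples and iterations needed to learn each degree. Gradient descent needs $d^s$ iterations for degree $s$. K-FAC with comparable damping on its two factors needs at least $d^{s/2}$, however the damping is tuned. Preconditioning only one factor removes the dependence on $d$. The failure persists at finite width. When the width is proportional to $d$, K-FAC is isotropic on centered residuals, and its linearized dynamics learn only a constant, until $N$ nearly reaches the number of parameters. Finally, for arbitrary data with small leverage scores, we bound its leave-one-out error from below in terms of its condition number.

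## 1 Introduction

Natural gradient descent (NGD) preconditions the gradient with the inverse Fisher information matrix (FIM) [2]. In deep learning this inverse has to be approximated. The best-known approximation is K-FAC, which replaces the block of each layer by a Kronecker product of two small matrices [3].

Karakida and Osawa [1] explained why such crude approximations converge quickly. In the infinite-width limit, layer-wise NGD and K-FAC satisfy an *isotropic condition*: all training residuals decay at the same rate, as they do under exact NGD. The predictions on test samples depend on the approximation. These authors derived formulas for the predictions and observed comparable accuracies in experiments, but did not analyze the test error. Their analysis also needs a width larger than the sample size, whereas K-FAC saves computation in the opposite case.

In this paper we determine what K-FAC learns, from how many samples, and in how many iterations. Methods with identical training dynamics turn out to behave in opposite ways on test samples. The table shows the number of iterations needed to learn the degree-$s$ component of a target on the sphere in $\mathbb R^d$. It assumes $s\ge1$, infinite width and $d^\kappa$ samples with $\kappa>s+1/2$, and it omits factors $d^{o(1)}$.

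| Method | Iterations |
|---|---|
| Gradient descent (GD) | $d^{s}$ |
| Exact or layer-wise NGD | $1$ |
| K-FAC without damping | never learned |
| K-FAC with the best balanced damping | $d^{s/2}$ |
| K-FAC with only one factor preconditioned | $1$ |

The first two rows follow from known results, and the last three are new. Our main result, Theorem 4.2, gives the exponents as explicit functions of the two damping terms. Section 5 shows that the conflict between isotropy and learning also occurs in networks much narrower than the sample size, and for arbitrary data.

## 2 Related work

Zhang et al. [4] proved that K-FAC converges in shallow networks of width at least of order $N^4$. Their generalization bound concerns exact NGD. Karakida and Osawa [1] treated deep networks through the neural tangent kernel (NTK) [5, 6], and their Hadamard-product formula for K-FAC is our starting point. Later work identified feature-learning scalings for K-FAC [11] and proved that it helps feature learning in two-layer models [12].

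Second-order methods are known to be capable of hurting generalization. Wadia et al. [8] argued this through the information lost by whitening. Amari et al. [9] analyzed preconditioned linear regression, and Buffelli et al. [10] reported poor generalization of Gauss–Newton training. These works do not separate the Kronecker factorization from the exact method. Benzing [7] found experimentally that K-FAC works best when damping suppresses its second factor, and proposed the one-sided method FOOF. He left generalization to future work. Corollaries 4.3 and 4.4 prove a separation between the two methods.

The learning of polynomials on the sphere by kernel regression is due to Ghorbani et al. [13], and its time course under GD to Ghosh et al. [14]. We use their splitting of a kernel into low and high degrees. The unpreconditioned NTK has been studied up to the interpolation threshold in [15, 16]. Section D shares with [16] the use of centering and of concentration in the input.

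## 3 Preliminaries

### 3.1 Networks and data

We consider a fully connected network with hidden width $M$:

$$u_l=W_lh_{l-1},\qquad h_l=\big(\sigma_w\phi(u_l)/\sqrt M,\ \sigma_b\big),\qquad h_0=(\sigma_wx,\ \sigma_b).$$

The last column of $W_l$ is the bias, and all entries are initialized independently from $\mathcal N(0,1)$. The output is $f=u_L\in\mathbb R$. With $\delta_l=\partial f/\partial u_l$ we have $\nabla_{W_l}f=\delta_lh_{l-1}^\top$. The loss is $\mathcal L=\frac1{2N}\sum_n(y_n-f(x_n))^2$.

**Assumption 1.** The depth $L\ge3$ and $\sigma_w,\sigma_b>0$ are fixed. The activation $\phi\in C^2$ is not affine, and $\phi'$ and $\phi''$ are bounded.

**Assumption 2.** The samples $(x_n,y_n)$ are i.i.d., $x_n$ is uniform on the unit sphere in $\mathbb R^d$, and $\mathbb Ey_n^2\le C$. Moreover, $N\asymp d^\kappa$ for a fixed non-integer $\kappa>1$.

We put $k=\lfloor\kappa\rfloor$ and $g(x)=\mathbb E[y\mid x]$. The target $g$ may depend on $d$ arbitrarily. Let $P_s$ be the projection onto spherical harmonics of degree $s$, and let $P_{\le k}=\sum_{s\le k}P_s$.

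"W.h.p." means with probability tending to one as $d\to\infty$. The symbol $o_P(1)$ refers to the $L^2$ norm for functions and to the spectral norm for matrices. Constants $C$ do not depend on $d$.

### 3.2 K-FAC and its NTK dynamics

The Kronecker factors are $A_l^*=\frac1N\sum_nh_l(x_n)h_l(x_n)^\top$ and $B_l^*=\frac1N\sum_n\delta_l(x_n)\delta_l(x_n)^\top$. As in [11], we allow fixed exponents $p,q\in[0,1]$:

$$W_l\leftarrow W_l-\eta\,(B_l^*+\rho_BI)^{-q}\,\nabla_{W_l}\mathcal L\,(A_{l-1}^*+\rho_AI)^{-p}.\tag{1}$$

K-FAC is $p=q=1$, FOOF is $(p,q)=(1,0)$, and GD is $p=q=0$. For K-FAC we allow zero damping, defined as a limit. The learning rate and the damping terms are shared by all layers.

Write $x$ for the training inputs, $x'$ for a test input, and $r=y-f_0(x)$ for the initial residual. The network linearized at initialization follows the NTK dynamics

$$f_t(x')=f_0(x')+\bar\Theta(x',x)\,\bar\Theta^{-1}\big(I-(I-\eta\bar\Theta)^t\big)r,\tag{2}$$

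where $\bar\Theta=\bar\Theta(x,x)$ and

$$\bar\Theta(x',x_n)=\frac1N\sum_{l=1}^L\big[\delta_l(x')^\top(B_l^*+\rho_BI)^{-q}\delta_l(x_n)\big]\big[h_{l-1}(x')^\top(A_{l-1}^*+\rho_AI)^{-p}h_{l-1}(x_n)\big].$$

The isotropic condition of [1] is $\bar\Theta=\alpha I$. We denote the condition number of $\bar\Theta$ by $\chi$, and call $\eta$ *stable* if $0<\eta\le2/\lambda_{\max}(\bar\Theta)$.

Define the kernels $A_l(x',x)=\langle h_l(x'),h_l(x)\rangle$ and $B_l(x',x)=\langle\delta_l(x'),\delta_l(x)\rangle$. Their Gram matrices on the training inputs are written $A_l$ and $B_l$.

**Lemma 3.1.** *Under Assumption 1, fix distinct unit training inputs, their labels, the hyperparameters, $t$ and $x'$. As $M\to\infty$, the output of the network trained by (1) differs from (2) by a term that tends to zero in probability. The kernels $A_l$, $B_l$ and $\bar\Theta$ have deterministic limits, and $f_0$ tends to a centered Gaussian process.*

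This is a minor variant of the reduction in [1]. Section 4 concerns this limit, taken before $d\to\infty$.

### 3.3 Overview of the analysis

For K-FAC, the push-through identity gives the formula of [1]:

$$\bar\Theta(x',x)^\top=N\sum_{l=1}^La_{l-1}(x')\odot b_l(x'),\tag{3}$$

$$a_l(x')=(A_l+N\rho_AI)^{-1}A_l(x,x'),\qquad b_l(x')=(B_l+N\rho_BI)^{-1}B_l(x,x').$$

The entries of $a_l(x')$ and $b_l(x')$ are the weights that kernel regression assigns to the training labels. Layer-wise NGD averages weights of this kind, whereas K-FAC multiplies them. For any data,

$$|\langle a(x')\odot b(x'),r\rangle|\le\|r\|_\infty\,\|a(x')\|\,\|b(x')\|.$$

Here $\|a(x')\|^2$ is the variance of kernel regression under unit label noise. Without damping it equals one on training inputs. On test inputs it tends to zero whenever overfitting is benign [17]. Thus the property that lets the two kernels generalize makes their product predict nothing. Sufficient damping replaces the product by a fixed kernel, whose spectrum we compute.

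## 4 What K-FAC learns at infinite width

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Zero and small damping

Put $\gamma=\min(\kappa-k,\ k+1-\kappa)>0$.

**Theorem 4.1.**

*(i) Let $p=q=1$ and $\rho_A,\rho_B\ge0$. For every $\epsilon>0$, w.h.p., all stable $\eta$ and all $t$ satisfy*

$$\|f_t-f_0\|_{L^2}^2\le d^{-\gamma+\epsilon}(1+N\rho_A)^2(1+N\rho_B)^2.$$

*(ii) At zero damping, K-FAC satisfies $\bar\Theta=N(L-2)(I+o_P(1))$.*

*(iii) Exact NGD and the layer-wise NGD of [1, Theorem 4.1] converge to*

$$f_\infty=f_0+P_{\le k}(g-f_0)+o_P(1).$$

The proof is in Section B. Part (iii) is essentially [13] applied to the formulas of [1]. By (ii), one undamped step reduces the training loss to a vanishing fraction of its initial value. By (i), the test error stays at that of the untrained network forever, even for a noiseless linear target.

**Remark on the output layer.** Since $\delta_L=1$, the definition of K-FAC gives $B_L^*=1$. In [1] it is set to $1/N$, which multiplies the undamped step of the output layer by $N$. Under that convention,

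$$f_\infty=f_0+\tfrac1{L-1}P_{\le k}(g-f_0)+o_P(1),\tag{4}$$

and the whole learned part comes from the output layer. The sign of the mean predictor is insensitive to the factor $1/(L-1)$, so there is no conflict with the accuracies reported in [1].

### 4.2 Exact exponents under damping

Let $\mathcal T_s$ be the set of pairs of nonnegative integers $(i,j)$ with $|i-j|\le s\le i+j$ and $i+j+s$ even. For $\mu_A,\mu_B\ge0$, define

$$\kappa_s=\min_{(i,j)\in\mathcal T_s}\Big[p(\mu_A-i)_++q(\mu_B-j)_++\frac{i+j+s}2\Big],\qquad\kappa_*=\min_{s\ge0}\kappa_s.\tag{5}$$

**Theorem 4.2.** *Let $\rho_A\asymp d^{-\mu_A}$ and $\rho_B\asymp d^{-\mu_B}$ with $0\le\mu_A,\mu_B<\kappa$.*

*(i) W.h.p., $\chi\asymp d^{(\kappa-\kappa_*)_+}$. If $\kappa_*>\kappa$, then $\chi=1+o_P(1)$.*

*(ii) Let $\eta=1/\lambda_{\max}(\bar\Theta)$ and $t\asymp d^\nu$ with $\nu\ge0$, or $t=\nu=\infty$. Suppose that $\omega=\min(\kappa,\kappa_*+\nu)$ differs from every $\kappa_s$. Then*

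$$f_t=f_0+\sum_{s:\ \kappa_s<\omega}P_s(g-f_0)+o_P(1).$$

The proof is in Section C. Degree $s$ is learned completely once $N\gg d^{\kappa_s}$ and $t\gg d^{\kappa_s-\kappa_*}$. Below either threshold it is not learned at all. For GD, $\kappa_s=s$, which recovers the known thresholds. For K-FAC, (5) becomes

$$\kappa_s=\frac12\Big[s+\mu_A+\mu_B+\min_{(i,j)\in\mathcal T_s}\big(|\mu_A-i|+|\mu_B-j|\big)\Big].\tag{6}$$

Note that whenever the condition number in (i) tends to one, the sum in (ii) is empty.

### 4.3 Balanced damping

We call the damping *balanced* if $\rho_A\asymp\rho_B$, including the case where both vanish. The usual trace heuristic [3] gives balanced damping between hidden layers of equal width.

**Corollary 4.3.** *Let $p=q=1$ and fix $s\ge1$.*

*(i) For every sequence of balanced damping terms, every stable $\eta$, and $t=o(d^{s/2})$, we have $P_s(f_t-f_0)=o_P(1)$.*

*(ii) Let $\kappa>s$ if $s$ is even, and $\kappa>s+\frac12$ if $s$ is odd. Take $\mu_A=\mu_B=s/2$ and $\eta=1/\lambda_{\max}(\bar\Theta)$. For every sufficiently small $\epsilon>0$, all degrees up to $s$ are learned after $d^{s/2+\epsilon}$ iterations.*

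Thus optimally tuned balanced K-FAC improves on GD by exactly a square root.

### 4.4 One-sided preconditioning

**Corollary 4.4.** *Let $p=1$, $k\le\mu_A<\kappa$, and either $q=0$ or $\mu_B=0$. Take $\eta=1/\lambda_{\max}(\bar\Theta)$. Then $\chi\asymp d^{\kappa-\mu_A}$ w.h.p. If $t\to\infty$, however slowly, then*

$$f_t=f_0+P_{\le k}(g-f_0)+o_P(1).$$

Discarding the backward factor therefore recovers the predictor of exact NGD, to any fixed accuracy, in a number of iterations independent of $d$. The method inverts one matrix of the size of a layer for each layer, and its condition number is an arbitrarily small power of $d$.

## 5 Finite width and general data

### 5.1 Networks narrower than the sample size

We now take $M\asymp d$, so the network has order $d^2$ parameters. We also take $\rho_A\asymp\rho_B\asymp1/M$, the order of the mean eigenvalue of a hidden factor. Put $\alpha=\operatorname{tr}\bar\Theta/N$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

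**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold with $1<\kappa<2$, and let $p=q=1$.*

*(i) We have $\|\Pi\bar\Theta\Pi-\alpha\Pi\|=o_P(\alpha)$ and $\lambda_{\min}(\bar\Theta)\ge(1-o_P(1))\alpha$.*

*(ii) For every $\epsilon>0$, w.h.p., the dynamics (2) satisfy, for all stable $\eta$ and all $t$,*

$$\operatorname{Var}_{x'}\big(f_t(x')-f_0(x')\big)\le d^{\kappa-2+\epsilon}.$$

*(iii) Suppose also that $\kappa<3/2$ and $|y_n|\le C$. Shift the output bias so that $r$ has mean zero, and apply one step (1) with $\eta=1/\alpha$ to the actual, nonlinear network. The resulting network $f_1$ satisfies*

$$\min_{c\in\mathbb R}\frac1N\sum_n|f_1(x_n)-y_n-c|=o_P(1),\qquad\min_{c\in\mathbb R}\|f_1-f_0-c\|_{L^1}=o_P(1).$$

The proof is in Section D. Part (i) extends the isotropic condition from $M\to\infty$ to $M=N^{1/2+\epsilon}$, apart from one eigenvalue that centering removes. By (ii), linearized K-FAC cannot learn a linear function in this range. For comparison, GD on a linearized two-layer network learns it from slightly more than $d$ samples [15]. Part (iii) involves neither linearization nor an infinite-width limit.

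### 5.2 Arbitrary data

The next result is deterministic and uses neither assumption. Let

$$S_l^A=A_l(A_l+N\rho_AI)^{-1},\qquad S_l^B=B_l(B_l+N\rho_BI)^{-1}.$$

Their diagonal entries are the *leverage scores*. In each matrix they average to at most the dimension of the factor divided by $N$. Let $\ell$ be the largest of all these scores.

Let $f^{(-n)}$ be the interpolant that (2) converges to when sample $n$ is dropped from the sums defining the loss and the factors.

**Theorem 5.2.** *For any data, width, initial weights and damping with $\bar\Theta\succ0$, K-FAC satisfies*

$$\sum_n\big(y_n-f^{(-n)}(x_n)\big)^2\ \ge\ \frac{\big(1-6\sqrt{\ell\chi}\big)_+^2}{\chi^2}\ \sum_n\big(y_n-f_0(x_n)\big)^2.$$

The proof is in Section E. For i.i.d. data independent of the initial weights, the expectation of the left side is $N$ times the expected test error with $N-1$ samples. Hence, when leverage scores are small, there is no data distribution on which linearized K-FAC is both isotropic and appreciably better than its initialization.

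## 6 Conclusion and future directions

The isotropic condition explains the fast training of approximate NGD, but it says nothing about what is learned. Layer-wise NGD satisfies it and generalizes. Undamped K-FAC satisfies it and memorizes. Damping restores learning at the price given by (5), and one-sided preconditioning avoids that price.

Our results concern the squared loss and a constant learning rate shared by all layers. They do not cover integer $\kappa$, or the mixed case in which one damping term is far below $1/N$ and the other far above it. At finite width, the statements for all $t$ concern the linearized network. The main open question is how much of this picture survives when features change substantially during training.

---

# Supplementary Materials

## A General formulation

### A.1 Proof of Lemma 3.1

The convergence of $A_l$, $B_l$ and $f_0$ at initialization is standard [5, 18]. Let $\mathbf h$ and $\boldsymbol\delta$ have rows $h_{l-1}(x_n)$ and $\delta_l(x_n)$. The increment of $W_l$ in (1) equals

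$$\frac\eta N\,\boldsymbol\delta^\top(B_l/N+\rho_BI)^{-q}\operatorname{diag}(y-f_t)\,(A_{l-1}/N+\rho_AI)^{-p}\,\mathbf h.$$

Its Frobenius norm, and also $\bar\Theta(x',x)$, are continuous functions of the kernels and the residual. This remains true at zero damping, because $h_0$ and $\delta_L$ never change and the other limiting Gram matrices are positive definite (Section A.2).

On any ball of fixed radius around the initial weights, $h_l$, $\delta_l$ and the Jacobian at fixed inputs change by $o_P(1)$ as $M\to\infty$ ([6]; [1, Lemma A.1]). Induction on $t$ shows that the weights move by $O_P(1)$, and that each step agrees with the linearized step up to $o_P(1)$. ∎

### A.2 Kernels and spherical harmonics

The limiting kernels are functions of $z=\langle x,x'\rangle$. We have $A_0=\sigma_w^2z+\sigma_b^2$ and $B_L=1$. For $1\le l<L$,

$$A_l=\sigma_w^2\,\mathbb E[\phi(u)\phi(u')]+\sigma_b^2,\qquad B_l=\sigma_w^2\,\mathbb E[\phi'(u)\phi'(u')]\,B_{l+1},$$

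where $(u,u')$ is centered Gaussian with variances $A_{l-1}(1)$ and covariance $A_{l-1}(z)$. We call these the *hidden* kernels.

Neither $\phi$ nor $\phi'$ is a polynomial. By the Hermite expansion, each expectation is therefore a nonnegative combination of powers of $A_{l-1}$, with infinitely many nonzero terms. Since $A_{l-1}$ has positive constant and linear coefficients, every hidden kernel is a power series in $z$ with strictly positive, summable coefficients that do not depend on $d$. In particular, its Gram matrix at distinct points is positive definite.

Let $D_s\asymp d^s$ be the dimension of the harmonics of degree $s$, and let $Q_s$ be the Gegenbauer polynomial with $Q_s(1)=1$. Expectations of functions of $z$ refer to independent uniform $x,x'$. We use the following standard facts [13].

- $D_s$ increases with $s$, $|Q_s|\le1$, and $\mathbb E[Q_sQ_{s'}]=\mathbf 1_{s=s'}/D_s$.
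- $D_sQ_s$ is the integral kernel of $P_s$.
- For fixed $s$, the polynomial $\sqrt{D_s}\,Q_s(\cdot/\sqrt d)$ converges coefficientwise to the normalized Hermite polynomial. The moments of $\sqrt d\,z$ converge to Gaussian moments.

The power $z^i$ is a positive semidefinite kernel, so it is a convex combination of $Q_0,\dots,Q_i$. The weight of $Q_i$ tends to one. Hence every hidden kernel has the form

$$\textstyle\sum_i\xi_iQ_i,\qquad\xi_i\ge0,\quad\sum_i\xi_i\le C,\quad\xi_i\asymp1\ \text{for each fixed }i.\tag{S.1}$$

The kernels $A_0$ and $B_L$ have the same form, with only the terms $i\le1$ and $i=0$ respectively.

We also use Rudelson's inequality [19, Theorem 5.48]. Let $w_1,\dots,w_N$ be i.i.d. vectors with $\Gamma=\mathbb Eww^\top$, and put $\beta^2=CN^{-1}\log(2N)\,\mathbb E\max_n\|w_n\|^2$. Then

$$\textstyle\mathbb E\big\|\frac1N\sum_nw_nw_n^\top-\Gamma\big\|\le\max(\|\Gamma\|^{1/2}\beta,\ \beta^2).\tag{S.2}$$

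The bound does not depend on the dimension, so it holds in separable Hilbert spaces.

Let $\psi(x)$ list orthonormal harmonics for any chosen set of degrees at most $k$, and let $\Psi$ have rows $\psi(x_n)$. Let $\mathbf Q_s$ be the Gram matrix of $Q_s$. Then

$$\Psi^\top\Psi/N=I+o_P(1),\qquad\sup_{s>k}\|\mathbf Q_s-I\|=o_P(1).\tag{S.3}$$

The first claim follows from (S.2), since $\|\psi(x)\|^2\le Cd^k$. For fixed $s>k$, the second is [13, Proposition 3], which gives $\mathbb E\|\mathbf Q_s-I\|\to0$ when $N\le d^{s-\epsilon}$. The remaining degrees are covered by

$$\textstyle\sum_{s>2\kappa}\mathbb E\|\mathbf Q_s-I\|_F^2\le N^2\sum_{s>2\kappa}D_s^{-1}\to0,$$

where we use $D_s\ge\binom{d+s-2}{s}$.

### A.3 From empirical to population factors

At infinite width, let $h_l$ and $\delta_l$ be Hilbert-space feature maps of the limiting kernels. By push-through, $\bar\Theta$ does not depend on their choice. At finite width, condition on the initial weights.

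Let $\Sigma_l^A=\mathbb E_xh_lh_l^\top$ and $\Sigma_l^B=\mathbb E_x\delta_l\delta_l^\top$. Define

$$\tilde h_l=(I+\Sigma_l^A/\rho_A)^{-p/2}h_l,\qquad\tilde\delta_l=(I+\Sigma_l^B/\rho_B)^{-q/2}\delta_l,\qquad\Phi=\bigoplus_{l=1}^L\tilde\delta_l\otimes\tilde h_{l-1}.$$

The *population kernel* is $K(x',x)=\langle\Phi(x'),\Phi(x)\rangle$.

**Lemma A.1.** *Suppose that the feature maps are bounded by $C$, and that $N\rho_A,N\rho_B\ge d^\epsilon$ for some $\epsilon>0$. Then there is a self-adjoint operator $E=I+o_P(1)$ such that*

$$N\rho_A^p\rho_B^q\,\bar\Theta(x',x_n)=\hat K(x',x_n):=\langle\Phi(x'),E\Phi(x_n)\rangle.$$

*Proof.* Apply (S.2) to $w=(\Sigma^A+\rho_AI)^{-1/2}h$, for which $\|w\|^2\le C/\rho_A$ and $\|\Gamma\|\le1$. It shows that $A^*+\rho_AI$ lies between $(1\pm o_P(1))(\Sigma^A+\rho_AI)$. The map $X\mapsto X^{-p}$ reverses the operator order for $p\in[0,1]$, so

$$E^A:=(I+\Sigma^A/\rho_A)^{p/2}(I+A^*/\rho_A)^{-p}(I+\Sigma^A/\rho_A)^{p/2}=I+o_P(1).$$

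Define $E^B$ likewise and take $E=\bigoplus_lE_l^B\otimes E_{l-1}^A$. ∎

Whenever we use this lemma, we absorb $\rho_A^p\rho_B^q$ into $\eta$, so that $\bar\Theta=\hat K/N$. The quadratic forms of the Gram matrices $K$ and $\hat K$ agree up to a factor $1+o_P(1)$. Equation (2) becomes

$$f_t-f_0=\langle\Phi(\cdot),E\vartheta\rangle,\qquad\vartheta=\sum_nc_n\Phi(x_n),\qquad c=\hat K^{-1}\big(I-(I-\eta\hat K/N)^t\big)r.\tag{S.4}$$

For $u\in[0,2]$ we have $|1-(1-u)^t|\le\min(tu,2)$. Hence, for stable $\eta$ and $T'=\min(\eta t,\ 2N/\lambda_{\min}(\hat K))$,

$$\|c\|\le T'\|r\|/N,\qquad c^\top\hat Kc\le2T'\|r\|^2/N.\tag{S.5}$$

Note that $\|\vartheta\|^2=c^\top Kc$ and $\|r\|^2=O_P(N)$.

### A.4 Learning with a perturbed kernel

**Lemma A.2.** *Let $K=\sum_s\lambda_sD_sQ_s$ be a deterministic kernel with feature map $\Phi$. Suppose that $K(1)\le C$ and $\tau:=\sum_{s>k}\lambda_sD_s\ge1/C$. Let $E=I+o_P(1)$ be self-adjoint and possibly data-dependent. Define $f_t$ by (S.4), and put $T=\min(\eta t,N)$.*

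*(a) W.h.p., $\lambda_{\min}(\hat K)\asymp1$ and $\lambda_{\max}(\hat K)\asymp1+N\max_s\lambda_s$. If $N\max_s\lambda_s\to0$, then $\chi=1+o_P(1)$.*

*(b) $\|P_s(f_t-f_0)\|_{L^2}^2=O_P(\lambda_sT)$, uniformly over stable $\eta$ and all $t$.*

*(c) Let $\eta\le N/\lambda_{\max}(\hat K)$ and $\mathcal S\subseteq\{0,\dots,k\}$. Put $\lambda_-=\min_{s\in\mathcal S}\lambda_s$ and $\lambda_+=\sup_{s\notin\mathcal S}\lambda_s$. If $\lambda_-T\to\infty$ and $\lambda_+T\to0$ in probability, then*

$$f_t-f_0=\textstyle\sum_{s\in\mathcal S}P_s(g-f_0)+o_P(1).$$

Degrees above $k$ always meet the condition on $\lambda_+$, because $\lambda_sT\le CN/D_{k+1}\to0$.

*Proof.* By (S.3), the Gram matrix is $K=\Psi\Lambda\Psi^\top+\tau(I+o_P(1))$. Here $\Psi$ contains all degrees up to $k$, and $\Lambda$ is diagonal with entries $\lambda_s$. The first term has rank $o(N)$ and norm $(1+o_P(1))N\max_{s\le k}\lambda_s$. This proves (a). By (S.5),

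$$\|c\|=O_P(T/\sqrt N),\qquad\|\vartheta\|^2=O_P(T).$$

In the harmonic expansion of $\Phi$, the coefficient vectors are orthogonal, and those of degree $s$ have squared norm $\lambda_s$. Write $F=f_t-f_0$ and $F_+=\sum_{s\notin\mathcal S}P_sF$. Bessel's inequality gives $\|P_sF\|_{L^2}^2\le\lambda_s\|E\vartheta\|^2$, which is (b). In the setting of (c), it also gives

$$\|F_+\|_{L^2}^2\le\lambda_+\|E\vartheta\|^2=o_P(1).$$

It remains to identify the degrees in $\mathcal S$. From now on, let $\Psi$ contain only these degrees, and write $F=\langle\psi,w\rangle+F_+$.

First we evaluate $F_+$ on the training inputs. Let $K_+$ be the Gram matrix of $\Phi_+=\sum_{s\notin\mathcal S}P_s\Phi$. By (S.3),

$$\|K_+-\tau I\|\le o_P(1)+O_P(N\lambda_+)=o_P(N/T).$$

The vector $F_+(x)$ is $K_+c$ plus the vector with entries $\langle\Phi_+(x_n),(E-I)\vartheta\rangle$. The latter has norm at most $\|K_+\|^{1/2}\|E-I\|\|\vartheta\|=o_P(\sqrt N)$. Thus $F_+(x)=\tau c+o_P(\sqrt N)$. With the training residual $e=(I-\eta\hat K/N)^tr$, we obtain

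$$r=e+\Psi w+\tau c+o_P(\sqrt N).\tag{S.6}$$

Since $u(1-u)^{2t}\le1/t$ on $[0,1]$, we have $e^\top\hat Ke\le N\|r\|^2/(\eta t)=O_P(N^2/T)$. Also $c^\top Kc=O_P(T)=O_P(N^2/T)$. Because $K\succeq\lambda_-\Psi\Psi^\top$,

$$\|\Psi^\top e/N\|^2+\|\Psi^\top c/N\|^2=O_P\big(1/(\lambda_-T)\big)=o_P(1).$$

Multiplying (S.6) by $\Psi^\top/N$ now gives $\Psi^\top r/N=(I+o_P(1))w+o_P(1)$.

Given $f_0$, the left side is an average of i.i.d. vectors. Its mean is the coefficient vector of $\sum_{s\in\mathcal S}P_s(g-f_0)$, and its total variance is $O_P(d^k/N)=o_P(1)$. This proves (c). ∎

## B Zero and small damping

### B.1 Kernel regression weights

**Lemma B.1.** *Let $a$ be any of the vectors $a_l$, $b_l$ in (3). For every fixed $m\ge1$, w.h.p. and uniformly in the damping,*

$$\mathbb E_{x'}\,aa^\top\preceq\frac CNI,\qquad\big\|\,\|a\|^2\big\|_{L^m}\le C_md^{-\gamma},\qquad\sup_{x'}\|a(x')\|^2\le CN.$$

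*Proof.* Let $H=\sum_i\xi_iQ_i$ be a hidden kernel with damping $\rho$, and let $H_>=\sum_{i>k}\xi_iQ_i$. By (S.1) and (S.3),

$$H+N\rho I=\Psi\Lambda\Psi^\top+R,\qquad R=(H_>(1)+N\rho)(I+o_P(1)),\qquad H_>(1)\asymp1,$$

where $\Lambda$ has entries $\xi_i/D_i$ for $i\le k$. Therefore

$$a(x')=Z\psi(x')+(H+N\rho I)^{-1}H_>(x,x'),$$

$$Z=(H+N\rho I)^{-1}\Psi\Lambda=R^{-1}\Psi\big(\Lambda^{-1}+\Psi^\top R^{-1}\Psi\big)^{-1}.$$

W.h.p., $\|(H+N\rho I)^{-1}\|\le C$ and

$$\|Z\|\le\|R^{-1}\|\,\|R\|\,\|\Psi\|/\lambda_{\min}(\Psi^\top\Psi)\le C/\sqrt N.$$

The two terms of $a$ are orthogonal in $L^2$. The second moment of $H_>(x,x')$ is $\sum_{i>k}\xi_i^2D_i^{-1}\mathbf Q_i\preceq CD_{k+1}^{-1}I$. Since $D_{k+1}\ge N$ for large $d$, the first claim follows.

Next,

$$\textstyle\|a(x')\|^2\le Cd^k/N+C\sum_nH_>(\langle x_n,x'\rangle)^2,$$

which gives the third claim. For the second, it suffices to show that $\|Q_i\|_{L^{2m}}\le C_md^{-(k+1)/2}$ for all $i>k$. Minkowski's inequality then gives the bound $C_m(d^k/N+N/d^{k+1})$. For $i\le m(k+1)$, the estimate follows from the convergence to Hermite polynomials. For larger $i$, the bound $|Q_i|\le1$ gives $\|Q_i\|_{L^{2m}}\le D_i^{-1/(2m)}$.

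For $A_0$ and $B_L$ we have $H_>=0$ and $R=N\rho I$, and $\Psi$ contains only the degrees present. The bound on $Z$ is uniform in $\rho>0$, so it also holds in the limit $\rho\to0$. ∎

### B.2 Proof of Theorem 4.1

By (3), $\bar\Theta/N=\sum_lS_{l-1}^A\odot S_l^B$, and every term is positive semidefinite. Since $L\ge3$, both $A_1$ and $B_2$ are hidden kernels, so their Gram matrices are bounded below by $I/C$ w.h.p. The Schur product theorem gives

$$\lambda_{\min}(\bar\Theta/N)\ge\frac1{C(1+N\rho_A)(1+N\rho_B)}.$$

By (2) and (3), $f_t-f_0=\sum_l\langle a_{l-1}\odot b_l,c\rangle$, where $c=(\bar\Theta/N)^{-1}(I-(I-\eta\bar\Theta)^t)r$. For stable $\eta$,

$$\|c\|\le C(1+N\rho_A)(1+N\rho_B)\|r\|.$$

Fix a layer and drop its index. By Cauchy–Schwarz, $\langle a\odot b,c\rangle^2\le\|b\|^2\sum_nc_n^2a_n^2$. Hölder's inequality and Lemma B.1 give

$$\mathbb E_{x'}\big[\|b\|^2a_n^2\big]\le\big\|\,\|b\|^2\big\|_{L^m}\big(\mathbb E_{x'}a_n^2\big)^{1-1/m}\big(\sup_{x'}a_n^2\big)^{1/m}\le C_md^{-\gamma}N^{-1+2/m}.$$

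Summing over $n$ and the layers, and taking $m$ large, proves (i).

At zero damping, $S=I$ for every hidden kernel and $S_L^B=\mathbf 1\mathbf 1^\top/N$. By (S.3), the diagonal entries of $S_0^A$ are at most $Cd/N$ w.h.p. Hence

$$\bar\Theta/N=S_0^A\odot I+(L-2)I+I/N,$$

which proves (ii).

The limits of exact and layer-wise NGD are fixed affine combinations of the kernel interpolants for $\sum_lA_{l-1}B_l$ and for the kernels $A_{l-1}B_l$ [1, Sections 3.3 and 4]. Each of these kernels has strictly positive Taylor coefficients and so satisfies (S.1). Lemma A.2(c), with $E=I$, $t=\infty$ and $\mathcal S=\{0,\dots,k\}$, proves (iii). ∎

*Proof of (4).* With $B_L^*=1/N$, the last term in (3) becomes $Na_{L-1}$. Then $\bar\Theta/N=(L-1)I+o_P(1)$, so $c=r/(L-1)+o_P(\sqrt N)$ at $t=\infty$. The layers $l<L$ contribute $o_P(1)$ as above. By the first bound of Lemma B.1, the last layer contributes $\langle a_{L-1},r\rangle/(L-1)+o_P(1)$. Finally, $\langle a_{L-1},r\rangle$ is the kernel interpolant for $A_{L-1}$, to which Lemma A.2(c) applies. ∎

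## C Damped K-FAC

### C.1 Spectrum of the population kernel

**Lemma C.1.** *Suppose that $N\rho_A,N\rho_B\ge d^\epsilon$. At infinite width, the population kernel satisfies the hypotheses of Lemma A.2. For each fixed $s$,*

$$\lambda_s\asymp m_s:=\max_{(i,j)\in\mathcal T_s}\ \min(1,\rho_Ad^i)^p\,\min(1,\rho_Bd^j)^q\,d^{-(i+j+s)/2}.$$

*Proof.* If $h$ has kernel $\sum_i\xi_iQ_i$, then $\Sigma^A$ acts on the degree-$i$ part of $h$ as multiplication by $\xi_i/D_i$. So $\tilde h$ has kernel $\sum_iw_i^AQ_i$, with

$$w_i^A=\xi_i\Big(1+\frac{\xi_i}{\rho_AD_i}\Big)^{-p}.$$

These weights sum to at most $C$. For fixed $i$, the weight is either zero or of order $\min(1,\rho_Ad^i)^p$, and it is nonzero for hidden kernels. The same holds for the weights $w_j^B$ of $\tilde\delta$. Thus $K(1)\le C$ and

$$\lambda_s=\mathbb E[KQ_s]=\sum_l\sum_{i,j}w_{l-1,i}^A\,w_{l,j}^B\,\mathbb E[Q_iQ_jQ_s].$$

If $(i,j)\notin\mathcal T_s$, the expectation vanishes, either by parity or because one degree exceeds the sum of the other two. For fixed $(i,j)\in\mathcal T_s$, put $n=(i+j+s)/2$. The Hermite triple-product formula gives

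$$\sqrt{D_iD_jD_s}\ \mathbb E[Q_iQ_jQ_s]\ \longrightarrow\ \frac{\sqrt{i!\,j!\,s!}}{(n-i)!\,(n-j)!\,(n-s)!}>0.$$

Hence $\mathbb E[Q_iQ_jQ_s]\asymp d^{-(i+j+s)/2}$.

To control the tail of the sum, note that $\rho_Ad^{k+1},\rho_Bd^{k+1}\ge1$ for large $d$. The pair $(k+1,k+1+s)$ therefore gives $m_s\ge d^{-(k+1+s)}$. Set $i_0=2(k+1+s)$. Since $|\mathbb E[Q_iQ_jQ_s]|\le D_{\max(i,j)}^{-1/2}$, the terms with $\max(i,j)>i_0$ sum to $o(m_s)$. Such pairs also cannot attain the maximum in $m_s$.

The finitely many remaining terms are nonnegative for large $d$, and each is $O(m_s)$. In layer $l=2$ both kernels are hidden, so the largest term there has order $m_s$. This proves $\lambda_s\asymp m_s$.

Finally, for $s=2k+2$ the pair $(k+1,k+1)$ gives $m_s\ge d^{-s}$. Hence $\tau\ge\lambda_sD_s\ge1/C$. ∎

### C.2 Proof of Theorem 4.2

Lemma C.1 gives $\lambda_s\asymp d^{-\kappa_s}$. Since $i+j\ge s$ on $\mathcal T_s$, we have $\kappa_s\ge s$. Lemmas A.1 and A.2(a) give (i).

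They also give $\eta\asymp d^{\min(\kappa,\kappa_*)}$ in the normalization of (S.4). Hence $T\asymp d^\omega$ w.h.p. The set $\mathcal S=\{s:\kappa_s<\omega\}$ lies in $\{0,\dots,k\}$, and Lemma A.2(c) gives (ii). ∎

### C.3 Proofs of the corollaries

*Corollary 4.3(i).* By passing to subsequences, it suffices to treat two cases. If $N\rho_A\le d^{\gamma/8}$, Theorem 4.1(i) gives $f_t-f_0=o_P(1)$ for all $t$.

Otherwise Lemma C.1 applies. Put $v_i=\min(1,\rho_Ad^i)\,d^{-i/2}$. Since $\mathcal T_0$ consists of the pairs $(i,i)$,

$$\lambda_s\asymp d^{-s/2}\max_{(i,j)\in\mathcal T_s}v_iv_j\ \le\ d^{-s/2}\max_iv_i^2\ \asymp\ d^{-s/2}\lambda_0.$$

By Lemma A.2(a), stability forces $\eta\le C/\lambda_0$. Lemma A.2(b) then gives $\|P_s(f_t-f_0)\|_{L^2}^2=O_P(t\,d^{-s/2})$. ∎

*Corollary 4.3(ii).* We evaluate (6) at degrees $s'\le s$, using the pair $(m,m)$ for even $s'$ and $(m,m+1)$ for odd $s'$.

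If $s=2m$, this gives $\kappa_{s'}\le s$, while $\kappa_*=s/2$.

If $s=2m+1$, every integer pair is at $\ell^1$-distance at least one from $(s/2,s/2)$, and the chosen pairs attain this distance. So $\kappa_{s'}=(s'+s+1)/2\le s+\frac12$ and $\kappa_*=(s+1)/2$.

In both cases, $\kappa_{s'}<\kappa$ and $\kappa_{s'}-\kappa_*\le s/2$. For small $\epsilon$, the value $\omega=\kappa_*+s/2+\epsilon$ is below $\kappa$ and equals no threshold, so Theorem 4.2 applies. ∎

*Corollary 4.4.* On $\mathcal T_s$ we have $(i+j+s)/2\ge\max(i,s)$. Thus (5) gives $\kappa_s\ge\max(\mu_A,s)$, with equality at $(i,j)=(s,0)$. So $\kappa_s=\kappa_*=\mu_A$ for all $s\le k$. For these degrees, $\lambda_sT\asymp\min(t,d^{\kappa-\mu_A})\to\infty$. Apply Lemma A.2(a) and (c). ∎

## D Finite width: proof of Theorem 5.1

In this section, $X\prec Y$ for scalars means that $X\le d^\epsilon Y$ w.h.p. for every $\epsilon>0$. All $L^m$ norms are over the input, with the weights fixed and $m\ge2$ an arbitrary constant.

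We work on the event $\max_l\|W_l\|\le C\sqrt M$, which holds w.h.p. On this event, for all inputs,

$$\sigma_b\le\|h_l\|\le C,\qquad\|\delta_l\|,\ \|\nabla_xh_l\|\le C,\qquad\|u_l\|,\ \|\nabla_xu_l\|\le C\sqrt M.$$

The logarithmic Sobolev inequality on the sphere implies [20] that

$$\|F-\mathbb EF\|_{L^m}\le C_md^{-1/2}\big\|\,\|\nabla F\|\,\big\|_{L^m}.\tag{S.7}$$

### D.1 Derivatives of the backward signals

Let $\zeta(x)=1+\max_{1\le l<L,\ i\le M}|(W_{l+1}^\top\delta_{l+1}(x))_i|$. Differentiating

$$\delta_{l,i}=\sigma_wM^{-1/2}\phi'(u_{l,i})\,(W_{l+1}^\top\delta_{l+1})_i$$

gives $\|\nabla_x\delta_l\|\le C\zeta+C\|\nabla_x\delta_{l+1}\|$. Hence $\|\nabla_x\delta_l\|\le C\zeta$.

Fix $x$. The vector $\delta_{l+1}$ depends on $W_{l+1}$ only through $u_{l+1}=W_{l+1}h_l$. Gaussian conditioning therefore writes $(W_{l+1}^\top\delta_{l+1})_i$ as

$$h_{l,i}\langle u_{l+1},\delta_{l+1}\rangle/\|h_l\|^2$$

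plus a conditionally centered Gaussian of variance at most $\|\delta_{l+1}\|^2$. On our event the first term is at most $C(1+|u_{l,i}|)$ in absolute value. Given the earlier layers, $u_{l,i}$ is Gaussian with variance $\|h_{l-1}\|^2$.

So the $m$-th moment of $\zeta(x)$ on our event is $O(\log^{m/2}M)$. Fubini's theorem and Markov's inequality give

$$\|\zeta\|_{L^m}\prec1,\qquad\max_n\zeta(x_n)\prec1.\tag{S.8}$$

### D.2 Fluctuations of the preconditioned features

The maps $h\mapsto\tilde h$ and $\delta\mapsto\tilde\delta$ are linear contractions. Moreover, $\mathbb E\tilde h\tilde h^\top\preceq\rho_AI$ and $\mathbb E\tilde\delta\tilde\delta^\top\preceq\rho_BI$. By (S.7) and (S.8), uniformly over unit vectors $w$,

$$\|\langle w,\tilde h\rangle\|_{L^m}+\|\langle w,\tilde\delta\rangle\|_{L^m}\prec d^{-1/2}.$$

Let $\|U\|_F=1$. Minkowski's inequality, applied over the rows or columns of $U$, gives the same bound for the $L^m$ norms of $\|U\tilde h\|$ and $\|U^\top\tilde\delta\|$. Now

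$$\|\nabla_x\langle\tilde\delta,U\tilde h\rangle\|\le C\zeta\big(\|U\tilde h\|+\|U^\top\tilde\delta\|\big).$$

Put $v=\Phi-\mathbb E\Phi$. Hölder's inequality and a second use of (S.7) yield the key estimate

$$\sup_{\|U\|=1}\|\langle v,U\rangle\|_{L^m}\prec1/d.\tag{S.9}$$

### D.3 Isotropy and test predictions

Let $G$ be the Gram matrix of the vectors $v_n=v(x_n)$, and put $\tau=\sum_l\mathbb E\|\tilde h_{l-1}\|^2\,\mathbb E\|\tilde\delta_l\|^2$.

**Diagonal entries.** By (S.7), $\|\tilde h\|^2$ and $\|\tilde\delta\|^2$ deviate from their means by $\prec d^{-1/2}$ in every $L^m$. Also $\|\mathbb E\tilde\delta\tilde h^\top\|_F^2\le\rho_A\mathbb E\|\tilde\delta\|^2$, so $\|\mathbb E\Phi\|\le Cd^{-1/2}$. Therefore

$$\max_n\big(|K_{nn}-\tau|+|G_{nn}-\tau|\big)\prec d^{-1/2}.$$

We next show that $1/\tau\prec1$. Let $\Sigma_c$ be the centered covariance of $h_{L-2}$. By (S.7), $\|\Sigma_c\|\prec1/d$. For independent uniform $x,x'$ we have $\langle x,x'\rangle\to0$ in probability. The law of large numbers, applied layer by layer, gives

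$$\operatorname{tr}\Sigma_c=\tfrac12\mathbb E\|h_{L-2}(x)-h_{L-2}(x')\|^2\ \to\ A_{L-2}(1)-A_{L-2}(0)>0$$

in probability, with the limiting kernel on the right. Since $\Sigma^A_{L-2}\succeq\Sigma_c$,

$$\mathbb E\|\tilde h_{L-2}\|^2\ge\frac{\operatorname{tr}\Sigma_c}{1+\|\Sigma_c\|/\rho_A}.$$

The same argument applies to $\delta_{L-1}$, whose coordinates are i.i.d. given the earlier layers. The term $l=L-1$ of $\tau$ then gives $1/\tau\prec1$.

**Off-diagonal entries.** We use the decoupling argument of [19, Section 5.5.2]. Expectations in this step are over the data. Let $G^\circ$ be the off-diagonal part of $G$. For a uniformly random subset $\mathcal I$ of the samples, $G^\circ$ is four times the average of the zero-padded block $G_{\mathcal I,\mathcal I^c}$.

Given $\mathcal I$ and the samples outside it, the rows of this block are i.i.d. Their second moment has norm at most $\lambda\|G_{\mathcal I^c,\mathcal I^c}\|$, where $\lambda=\|\mathbb Evv^\top\|\prec d^{-2}$. By (S.9) with $m$ large,

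$$\textstyle\mathbb E\max_n\sum_{n'\ne n}\langle v_n,v_{n'}\rangle^2\prec N/d^2.$$

Applying (S.2) and Jensen's inequality gives

$$\mathbb E\|G^\circ\|\le C\sqrt{N\lambda\,(C+\mathbb E\|G^\circ\|)}+X,\qquad X\prec\sqrt N/d.$$

As $\kappa<2$, this implies $\|G^\circ\|\prec\sqrt N/d$. Altogether, $G=\tau(I+o_P(1))$.

**Proof of (i).** We have $\Pi K\Pi=\Pi G\Pi$. Let $U$ be a unit vector parallel to $\mathbb E\Phi$. Projecting the features orthogonally to $U$ shows that $K\succeq G-ww^\top$, where $w_n=\langle v_n,U\rangle$. By (S.9), $\|w\|^2\prec N/d^2$, so $\lambda_{\min}(K)\ge(1-o_P(1))\tau$.

Lemma A.1 transfers both estimates to $\hat K$. It also gives $N\alpha=\operatorname{tr}\hat K/N=(1+o_P(1))\tau$, which proves (i).

**Proof of (ii).** By (S.5), $\|\vartheta\|^2\prec N$ uniformly over stable $\eta$ and all $t$. By (S.4) and (S.9),

$$\operatorname{Var}_{x'}(f_t-f_0)=\|\langle v,E\vartheta\rangle\|_{L^2}^2\prec N/d^2.$$

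### D.4 The nonlinear network

Shifting the output bias changes no $h_l$ or $\delta_l$. After the shift, $r=\Pi r$. Also $\|r\|_\infty\prec1$, because the labels are bounded and the initial outputs are conditionally Gaussian.

By (i) and the estimate used for (ii), both claims of (iii) hold for the linearized step $f_1^{\rm lin}$. Indeed, its coefficient vector is $c=r/(N\alpha)$, so $\Pi\hat Kc=r+o_P(\sqrt N)$ and $c^\top\hat Kc\prec N$. It remains to bound $f_1-f_1^{\rm lin}$.

The weight increment is

$$\Delta W_l=(I+B_l^*/\rho_B)^{-1}\boldsymbol\delta^\top\operatorname{diag}(c)\,\mathbf h\,(I+A_{l-1}^*/\rho_A)^{-1}.$$

We have $\|\mathbf h(I+A^*/\rho_A)^{-1}\|\le\sqrt{N\rho_A}$, and likewise for $\boldsymbol\delta$. So $\|\Delta W_l\|\prec N/M$. Since $\kappa<3/2$, it follows that $\|\Delta W_l\|\le\sqrt M$ w.h.p.

Next,

$$\sum_l\big\|(I+B_l^*/\rho_B)^{1/2}\,\Delta W_l\,(I+A_{l-1}^*/\rho_A)^{1/2}\big\|_F^2=c^\top\hat Kc\prec N.$$

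W.h.p., both $A^*$ and $\Sigma^A$ are at most $2\rho_A(I+A^*/\rho_A)$, and likewise for the backward factors. Define

$$Y(x)=\sum_l\big(\|\Delta W_lh_{l-1}(x)\|^2+\|\Delta W_l^\top\delta_l(x)\|^2\big).$$

Then the training average and the population average of $Y$ are both $\prec N/M$.

Fix an input, and let $\Delta$ denote the change of any quantity during the step. We have

$$\Delta u_l=\Delta W_lh_{l-1}+(W_l+\Delta W_l)\Delta h_{l-1},\qquad\|\Delta h_l\|\le CM^{-1/2}\|\Delta u_l\|,\qquad\Delta h_0=0.$$

By induction, $\|\Delta u_l\|^2\le CY$. For $l\ge2$, Taylor's theorem gives

$$\langle W_l^\top\delta_l,\Delta h_{l-1}\rangle=\langle\delta_{l-1},\Delta u_{l-1}\rangle+O(M^{-1/2}\zeta Y).$$

Also $|\langle\Delta W_l^\top\delta_l,\Delta h_{l-1}\rangle|\le CM^{-1/2}Y$. Therefore

$$\langle\delta_l,\Delta u_l\rangle=\langle\delta_l,\Delta W_lh_{l-1}\rangle+\langle\delta_{l-1},\Delta u_{l-1}\rangle+O(M^{-1/2}\zeta Y).$$

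For $l=1$ only the first term is present. Summing over $l$ gives

$$|f_1-f_1^{\rm lin}|\le CM^{-1/2}\zeta Y.$$

By (S.8), w.h.p. $\zeta\le d^\epsilon$ on all training inputs, and also outside a set of test inputs whose measure is smaller than any fixed power of $1/d$. On that set, $\zeta Y$ is polynomially bounded. So the training and population averages of $|f_1-f_1^{\rm lin}|$ are $\prec N/M^{3/2}$, which tends to zero. ∎

## E Arbitrary data: proof of Theorem 5.2

We may assume $\ell\le1/2$, since otherwise the right side is zero. In this section, put $K=\bar\Theta/N=\sum_lS_{l-1}^A\odot S_l^B$.

Each matrix $S$ has the form $\mathbf h(\mathbf h^\top\mathbf h+N\rho I)^{-1}\mathbf h^\top$, so $0\preceq S\preceq I$. Drop sample $n$ from the inverse, while still evaluating on all $N$ inputs. By the Sherman–Morrison formula, $S$ becomes $S+U_n$, where

$$U_n=\frac{Se_ne_n^\top S}{1-S_{nn}}.$$

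This formula passes to the limit of zero damping. Since $Se_ne_n^\top S\preceq S_{nn}S$,

$$0\preceq U_n\preceq2\ell S\preceq S,\qquad\textstyle\sum_nU_n\preceq2S^2\preceq2S.$$

The kernel used by $f^{(-n)}$ is $K_n=K+E_n$. Omitting layer indices,

$$E_n=\sum_l\big(U_n^A\odot S^B+S^A\odot U_n^B+U_n^A\odot U_n^B\big)\preceq\sum_l\big(2U_n^A\odot S^B+S^A\odot U_n^B\big).$$

The Schur product theorem gives

$$0\preceq E_n\preceq6\ell K,\qquad\textstyle\sum_nE_n\preceq6K.\tag{S.10}$$

Let $\lambda=\lambda_{\min}(K)$ and $c=K^{-1}r$. Block inversion gives

$$\varepsilon_n:=y_n-f^{(-n)}(x_n)=\frac{(K_n^{-1}r)_n}{(K_n^{-1})_{nn}}.$$

Here $(K_n^{-1})_{nn}\le1/\lambda$ and $K_n^{-1}r=c-K_n^{-1}E_nc$. Put $z_n=(K_n^{-1}E_nc)_n$. By Cauchy–Schwarz and (S.10),

$$z_n^2\le(K_n^{-1})_{nn}\ c^\top E_nK_n^{-1}E_nc\le\frac{6\ell}\lambda\,c^\top E_nc.$$

Summing over $n$ gives $\|z\|^2\le36\ell\,c^\top Kc/\lambda\le36\ell\chi\|c\|^2$. Therefore

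$$\|\varepsilon\|\ge\lambda\|c-z\|\ge\lambda\big(1-6\sqrt{\ell\chi}\big)_+\|c\|\ge\frac{\big(1-6\sqrt{\ell\chi}\big)_+}{\chi}\,\|r\|.\qquad∎$$
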